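\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\VR}{\mathbf{V}_R}
\newcommand{\BR}{\mathbf{B}_R}
\newcommand{\ER}{\mathbf{E}_R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Sharp Width Threshold for Benign Overfitting\\ in Two-Layer ReLU Networks with a Random First Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overparameterized networks can fit noisy labels exactly and still predict well. We determine how wide they must be in the model of Li, Zhou and Gretton: a two-layer ReLU network with $s$ random hidden units, fitted by minimum norm interpolation to $n$ high-dimensional covariates with a power-law spectrum. The training covariates may be corrupted by noise whose total variance is polynomially small. We prove matching upper and lower bounds showing that the variance has order $n/s+1/\log n$ for every width $s\ge C_0n$. Together with a bound on the bias, this shows that overfitting is benign if and only if $s/n\to\infty$. There is no logarithmic factor in this threshold and no upper limit on the width or the dimension. We assume nothing about the eigenfunctions of the kernel. The result corrects the order $s/(nd)$ stated by Li, Zhou and Gretton, which fails both as an upper and as a lower bound.
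\end{abstract}

\section{Introduction}
A model that interpolates noisy training data can have nearly optimal test error. In linear regression this \emph{benign overfitting} is governed by the spectrum of the covariance \cite{BLLT}. The simplest neural network for which the question arises has a random, frozen first layer and a trained output layer. It is linear in its parameters, but its features are strongly dependent, so the linear theory does not apply directly.

One line of research treats such networks on nearly orthogonal inputs. Exact limits of the risk are known for data on the sphere \cite{MM,HLM}. Comparisons with the infinite-width kernel are known under hypercontractivity and spectral gap conditions \cite{MMM}, and under near orthogonality \cite{WZ}. These works do not treat covariates with a summable spectrum, for which the angle between two samples stays random however large the dimension is.

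A second line seeks finite sample bounds that do not depend on the dimension. Holzm\"uller \cite{Hol} bounds the expected variance below by $n/(s+1-n)$ times the noise level, for nondegenerate feature maps with equal training and test distributions. Defilippis, Loureiro and Misiakiewicz \cite{DLM} give a formula for the risk with a positive ridge. They assume a Hanson--Wright inequality for the kernel eigenfunctions, and note that it excludes many nonlinear models. The closest work is that of Li, Zhou and Gretton \cite{LZG}. They consider ReLU features of subgaussian covariates in dimension $d=n^\alpha$, with eigenvalues $i^{-\gamma}$ and covariate noise of variance $d^{-\zeta}$ per coordinate. They state that the variance has order $s/(nd)$. If so, a width proportional to $n$ would be best, and very wide networks would fail.

We determine the order of the variance in this model for all $\alpha>0$, $\gamma>1$ and $\zeta>1$, and find the opposite dependence on the width. Our contributions are as follows.
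\begin{itemize}
\item Theorem~\ref{thm:up} bounds the \emph{variance} by a constant times $n/s+1/\log n$ for every $s\ge C_0n$. Theorem~\ref{thm:low} gives the matching lower bound for every $s\ge n$. They disprove Theorems 2 and 1 of \cite{LZG}, respectively.
\item Theorem~\ref{thm:bias} shows that the \emph{bias} studied in \cite{LZG} is polynomially small throughout this range. It also bounds a further term that appears when labels are generated from the uncorrupted covariates.
\item Section~\ref{sec:risk} deduces the order of the excess risk, and shows that $s/n\to\infty$ is necessary and sufficient for benign overfitting.
\end{itemize}

\subsection{Additional Related Work}
Kernel interpolation is inconsistent in fixed dimension for the Laplace kernel \cite{RZ} and for ReLU kernels on the sphere \cite{HHLS}, but it can be consistent in high dimension \cite{LRZ}. For power-law covariates, \cite{PXZ} determine the spectrum of random features with monomial activations. For polynomial kernels, \cite{RWL} find that the ridgeless variance tends to a positive constant when $\gamma>1$. The ReLU behaves differently because of its kink.

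Several devices in our proofs come from elsewhere. The separation of a low-rank part from a tail that acts as a ridge follows \cite{BLLT}. The $n/s$ lower bound is an in-probability version of the whitening argument in \cite{Hol}. To avoid the logarithm in Rudelson's inequality \cite{Rud}, we regard a random matrix as a multiplication operator on functions of low degree. This point of view is developed in \cite{BKNPW} with the Hermite expansion; we use the Hoeffding decomposition. The reweighting in Lemma~\ref{l:sample} is a form of outlier removal \cite{DV}.

\section{Background}
\subsection{The Network and the Interpolator}
Let $\sigma(t)=\max\{t,0\}$ and let $W$ have independent rows $w_1,\dots,w_s\sim\mathcal N(0,I_d)$. The network computes $z_x^T\beta$, where
\[z_x=s^{-1/2}\big(\sigma(w_1^Tx),\dots,\sigma(w_s^Tx)\big)^T.\]
The learner sees labels $Y=(y_1,\dots,y_n)^T$ and corrupted covariates $\tx_i=x_i+\xi_i$. The pairs $(x_i,\xi_i)$ are independent copies of $(x,\xi)$, independent of $W$. Let $Z$ have rows $z_i^T=z_{\tx_i}^T$ and let $Z_0$ have rows $z_{x_i}^T$. The minimum norm least squares estimator is $\tilde\beta=Z^\dagger Y$. As in \cite{LZG}, it is tested on uncorrupted covariates, and its excess risk is averaged over the label noise $\epsilon$:
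\[R(\tilde\beta)=\E_{x,\epsilon}\big(z_x^T\tilde\beta-f_*(x)\big)^2.\]

\subsection{Bias-Variance Decomposition}
Following \cite{LZG}, we take $f_*(x)=z_x^T\beta_*$. The vector $\beta_*$ may depend on $W$ but not on the sample. With $\Gamma_0=\E_xz_xz_x^T$ and label noise variance $\sigma_0^2$, define
\begin{gather*}
\VR=\sigma_0^2\Tr\big(\Gamma_0(Z^TZ)^\dagger\big),\qquad
\BR=\big|\Gamma_0^{1/2}(I-Z^\dagger Z)\beta_*\big|^2,\\
\ER=\big|\Gamma_0^{1/2}Z^\dagger(Z_0-Z)\beta_*\big|^2.
\end{gather*}
The first two are the variance and the bias analyzed in \cite{LZG}. The third is an errors-in-variables term. The variance does not involve $f_*$, so our results about it hold for any regression function.

\begin{lma}\label{l:bv}
Let the $\epsilon_i$ be as in Assumption~\ref{a:1} below. If $y_i=f_*(\tx_i)+\epsilon_i$, then $R(\tilde\beta)=\BR+\VR$. If $y_i=f_*(x_i)+\epsilon_i$, then $\VR\le R(\tilde\beta)\le 2\BR+2\ER+\VR$.
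\end{lma}

\section{Main Results}
We work under four assumptions.

\begin{assm}\label{a:1}
Given $W$ and all $(x_i,\xi_i)$, the $\epsilon_i$ are centered and uncorrelated, with variance $\sigma_0^2$.
\end{assm}

\begin{assm}
The dimension satisfies $d\ge n^\alpha$ for a fixed $\alpha>0$.
\end{assm}
This includes $d>n$, which is left open in \cite{LZG}.

\begin{assm}
In some orthonormal basis, $x=(i^{-\gamma/2}u_i)_{i\le d}$ with $\gamma>1$. The $u_i$ are i.i.d.\ from a fixed subgaussian law with mean zero and variance one.
\end{assm}
Thus the independent variables are the principal components, as in \cite{BLLT}. Their law may be discrete.

\begin{assm}\label{a:4}
The noise is $\xi=\sigma_\xi\xi^0$, where $\xi^0$ is independent of $x$ and has i.i.d.\ entries from a fixed subgaussian law with mean zero and variance one. For a fixed $\zeta>1$, we have $0\le\sigma_\xi^2\le d^{-\zeta}$.
\end{assm}
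We write $\tau^2=d\sigma_\xi^2$. Uncorrupted covariates are allowed. The endpoint $\zeta=1$, which \cite{LZG} also admit, is excluded.

Below, $\delta\in(0,1)$ is arbitrary. The constants $c,C,C_0>0$ and the meaning of ``large $n$'' depend only on $\delta,\alpha,\gamma,\zeta$ and the two laws, and $C_0$ does not depend on $\delta$. Probabilities refer to $W$ and the training covariates.

\subsection{Variance}
Our main result is the following upper bound (proof in Appendix~\ref{app:up}).

\begin{theorem}\label{thm:up}
Under Assumptions \ref{a:1}--\ref{a:4}, for all large $n$ and every $s\ge C_0n$, with probability at least $1-\delta$,
\[\VR\le C\sigma_0^2\Big(\frac ns+\frac1{\log n}\Big).\]
\end{theorem}

\paragraph{Remark 1} The regularization comes from the activation. A sample of size $n$ resolves about $\log n$ principal components, and hence the frequencies of $\sigma$ up to about $(\log n)^{\gamma/2}$. Higher frequencies are nearly uncorrelated between samples, and they act as a ridge of size $\kappa\asymp(\log n)^{-3\gamma/2}$. About $n/\log n$ eigenvalues of the kernel exceed $\kappa/n$, which gives the second term. The main difficulty is to show that this ridge is already present with $C_0n$ neurons. The matrix Chernoff inequality loses a factor $\log n$. That loss would spoil both the threshold and the convergence to zero.

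\subsubsection{Lower Bound}
Neither term can be improved (proof in Appendix~\ref{app:low}).

\begin{theorem}\label{thm:low}
Under Assumptions \ref{a:1}--\ref{a:4}, for all large $n$ and every $s\ge n$, with probability at least $1-\delta$,
\[\VR\ge c\sigma_0^2\Big(\frac ns+\frac1{\log n}\Big).\]
\end{theorem}

\paragraph{Remark 2} Take Gaussian $x$ and $\xi$ with $d=\lceil\sqrt n\rceil$, $\gamma=3$ and $\sigma_\xi^2=d^{-2}$. All hypotheses of Theorems 1 and 2 of \cite{LZG} hold. At $s=C_0n$, their Theorem 1 gives $\VR=O(n^{-1/2})$, whereas $\VR$ has constant order. At $s=n^2$, their Theorem 2 gives $\VR\ge c\sqrt n$, whereas $\VR\to0$. Their argument compares the least positive eigenvalue of $Z^TZ/n$, which has rank $n$, with that of a matrix of rank $d<n$. An approximation in operator norm does not permit this comparison.

\subsection{Bias}
The remaining terms are bounded as follows (proof in Appendix~\ref{app:bias}).

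\begin{theorem}\label{thm:bias}
Under Assumptions \ref{a:1}--\ref{a:4}, let $\nu=n^{-1}+\sigma_\xi^2+\tau^3$. For all large $n$ and every $s\ge C_0n$, with probability at least $1-\delta$,
\[\BR\le C|\beta_*|^2\Big(\frac{(\log n)^4}{n}+\nu\Big),\qquad \ER\le|\beta_*|^2(\log n)^C\,n\nu^2.\]
\end{theorem}
For bounded $|\beta_*|$, the bias $\BR$ is therefore polynomially small without any relation between $\alpha,\gamma$ and $\zeta$.

\subsection{Convergence of the Excess Learning Risk}\label{sec:risk}
Lemma~\ref{l:bv} and the three theorems give the following at once.

\begin{cor}
Under Assumptions \ref{a:1}--\ref{a:4}, fix $\sigma_0>0$ and let $|\beta_*|=O(1)$. Suppose either that $y_i=f_*(\tx_i)+\epsilon_i$, or that $y_i=f_*(x_i)+\epsilon_i$ and $\nu\le n^{-a}$ for a fixed $a>1/2$. For $s\ge C_0n$, the ratio of $R(\tilde\beta)$ to $n/s+1/\log n$ is bounded away from zero and infinity in probability. For any sequence of widths $s\ge n$,
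\[R(\tilde\beta)\to0\ \text{in probability}\quad\Longleftrightarrow\quad s/n\to\infty.\]
\end{cor}
The condition on $\nu$ holds for uncorrupted covariates, and for the example $\alpha=1/2$, $\zeta=2$ of \cite{LZG}. The best rate over all widths $s\ge n$ is $1/\log n$, and it is reached exactly when $s$ is at least of order $n\log n$. In particular, the rate $\sqrt{\log n/n}$ claimed for that example is not attained. Nor does the order of the risk rise again at large widths.

\section{Discussion}
Finite width adds a term of order $n/s$ to the variance, and the spectrum of the kernel contributes a term of order $1/\log n$. The dimension, the exponent $\gamma$ and the covariate noise do not affect the order of either term.

Some cases remain open. At $\zeta=1$ the noise has constant norm, so training and test covariates are no longer close and our argument does not apply. For $n\le s<C_0n$ we prove only the lower bound. When labels come from the uncorrupted covariates, our bound on $\ER$ is useful only for small noise. Finally, as in \cite{LZG}, the first layer is not trained.

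\appendix
\section{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. For $K\succeq0$, $\mu_j(K)$ is its $j$-th largest eigenvalue and $N_K(t)$ counts its eigenvalues above $t$. The density of $\mathcal N(0,a^2)$ is $\varphi_a$. The vector $w$ is standard Gaussian. Subscripts such as $x_{\le M}$ select coordinates.

By rotation invariance of $w$, we work in the principal basis of $x$. About $\xi$ we use only that it is independent of $x$, has covariance $\sigma_\xi^2I$, and is a subgaussian vector of norm $O(\sigma_\xi)$. In particular $|\xi|$ has subgaussian norm $O(\tau)$, and $\tau\le n^{-c}$.

Throughout, $n$ is large. For a small constant $\epsilon_0>0$, chosen in the proofs of Lemmas~\ref{l:spec} and \ref{l:lowf}, put
\begin{gather*}
m=\log n,\qquad M=\lceil\epsilon_0m\rceil,\qquad h=M^{-\gamma/2},\qquad\kappa=h^3,\qquad v_n=\frac ns+\frac1m,\\
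r=\big\lceil(\log m)^{2+4/(\gamma-1)}\big\rceil,\qquad b(x)=\min\{2+|x_{\le M}|,m\},\qquad b_i=b(x_i),\\
\cS_*=\{(\log m)^{-\gamma}\le|x_{\le r}|\le\log m\},\qquad g(t)=-\frac1\pi\int_{1/h}^\infty\frac{\cos\omega t}{\omega^2}\,d\omega.
\end{gather*}
The function $g$ is the high-frequency part of $\sigma$. The symbol $\eta_n$ denotes any quantity that is $O(e^{-c\log^2m})$, so it absorbs powers of $m$. The symbol $\delta_n$ denotes any quantity that is $O(e^{-cm\log^2m})$.

For a weight $\chi(x,\xi)\ge0$, let
\[\Gamma[\chi]=\E_{x,\xi}\,\chi\,z_{\tx}z_{\tx}^T,\qquad\Gamma=\Gamma[1],\qquad\Omega=\E_{x,\xi}(z_x-z_{\tx})(z_x-z_{\tx})^T.\]
Since $\sigma$ is $1$-Lipschitz, $\E\Tr\Omega\le\tau^2$. Hence, with probability $1-o(1)$,
\begin{equation}\label{e:shift}
\tfrac12\Gamma-\Omega\preceq\Gamma_0\preceq2\Gamma+2\Omega,\qquad\Tr\Omega\le n^{-c}.
\end{equation}
For an event $\cS$ determined by $x$, let $F_w=\one_\cS\,\sigma(w^T\tx)\in L^2(x,\xi)$ and
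\[T_\cS=\E_wF_w\otimes F_w,\qquad\widehat T_\cS=\frac1s\sum_jF_{w_j}\otimes F_{w_j}.\]
The nonzero eigenvalues of $\widehat T_\cS$ are those of $\Gamma[\one_\cS]$.

The lemmas of Appendices \ref{app:conc}--\ref{app:relu} do not rely on Appendices \ref{app:up} and \ref{app:bias}.

\section{Bias-Variance Decomposition}
\begin{proof}[Proof of Lemma~\ref{l:bv}]
In the first case, $\tilde\beta-\beta_*=-(I-Z^\dagger Z)\beta_*+Z^\dagger\epsilon$. In the second there is the additional term $Z^\dagger(Z_0-Z)\beta_*$. Apply $\Gamma_0^{1/2}$, square, and average over $\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
\begin{proof}
We use Lemmas \ref{l:min} and \ref{l:res} below. Fix $W$ for which Lemma~\ref{l:res} provides a weight $\theta$. Lemma~\ref{l:min} gives $\|Z^\dagger\|^2\le Cm/\kappa$, so \eqref{e:shift} implies
\[\VR/\sigma_0^2\le2\Tr\big(\Gamma[\theta]Z^\dagger Z^{\dagger T}\big)+\eta_n.\]
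Let $P_i$ project onto the orthogonal complement of $\{z_j:j\ne i\}$. The $i$-th column of $Z^\dagger$ is $P_iz_i/|P_iz_i|^2$. By Lemma~\ref{l:min}, $|P_iz_i|^{-2}=((ZZ^T)^{-1})_{ii}\le Cb_i/\kappa$. Therefore
\begin{equation}\label{e:loo}
\VR/\sigma_0^2\le C\kappa^{-2}\sum_ib_i^2\,z_i^TP_i\Gamma[\theta]P_iz_i+\eta_n.
\end{equation}
Let $\mathcal E_i$ be the event that \eqref{e:res} holds for $I=[n]\setminus\{i\}$. It does not involve $(x_i,\xi_i)$. Since $P_i=P_iB_I^{1/2}$, on $\mathcal E_i$ both bounds in \eqref{e:res} hold with $P_i$ in place of $B_I^{1/2}$. On $\mathcal E_i$, the mean of the $i$-th summand over $(x_i,\xi_i)$ is thus
\[\Tr\big(\Gamma[b^2]P_i\Gamma[\theta]P_i\big)\le\|P_i\Gamma[\theta b^2]P_i\|_F^2+\frac1n\Tr\Gamma[(1-\theta)b^2]\le\frac{C\kappa^2v_n}{n}.\]
All $\mathcal E_i$ hold with probability at least $1-n^{-2}$. Markov's inequality in \eqref{e:loo} finishes the proof.
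\end{proof}

\begin{lma}\label{l:min}
There is an integer $C_0$ such that, for $s\ge C_0n$, with probability at least $1-C/n$,
\[ZZ^T\succeq c\kappa\diag(1/b_1,\dots,1/b_n)\succeq(c\kappa/m)I.\]
\end{lma}

\begin{proof}
\emph{Step 1: sampling the neurons.} Write $R_i=|\tx_i|$. With probability $1-C/n$ the sample has the following two properties.
\begin{itemize}
\item $R_i\le b_i$ for all $i$. Indeed $\PP(|x_{>M}|>1)\le2e^{-cM^\gamma}$ by Bernstein's inequality, and $|x|$ and $|\xi|$ have subgaussian tails.
\item The squared distance of each $(\tx_i)_{>M}$ from the span of any three of the others is at least $cm^{1-\gamma}$. This is Lemma~\ref{l:ball} with $j=\lceil Cm\rceil$ and a union bound.
\end{itemize}
Take $\theta_0$ from Lemma~\ref{l:highf}(c) and define
\[\phi(w)=\sqrt{\theta_0(w)}\,\big(\sqrt{b_i}\,\sigma(w^T\tx_i)\big)_{i\le n}.\]
Split $\phi$ into three parts according to Lemma~\ref{l:lowf}. By that lemma, Lemma~\ref{l:highf}(c) and Markov's inequality, the following holds outside a set of samples of probability $C/n$. Conditionally on the sample, $\phi$ satisfies the hypotheses of Lemma~\ref{l:sample} with $\Lambda=Cn\kappa$ and $\PP_w(\cG^c)\le1/n$.

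Fix such a sample and let $N=C_0n$. We obtain a weight $\theta(w)$ with $\E(1-\theta)\le2n^{-3/4}$ such that, with probability $1-n^{-3}$,
\begin{equation}\label{e:block}
\sum_{j\le N}\phi(w_j)\phi(w_j)^T\succeq\frac N2\E\,\theta\phi\phi^T-Cn\kappa I.
\end{equation}

\emph{Step 2: $\E\,\theta\phi\phi^T\succeq c\kappa I$.} Let $\chi$ be a real even Schwartz function with $\chi(0)=1$ and Fourier transform supported in $1\le|\omega|\le2$. Then $\psi=\chi''$ satisfies $\int\sigma\psi=1$. For $h_1=c_1h$, put
\[\psi_i(w)=(R_i/h_1)^{1/2}\psi(w^T\tx_i/h_1).\]
We have $\E\psi_i^2\le C$ and $|\psi_i|\le m^C$. Condition on $w_{\le M}$ and on any three of the $w^T\tx_j$ with $j\ne i$. Then $w^T\tx_i$ is Gaussian with variance at least $cm^{1-\gamma}$. By the Fourier support of $\psi$, the conditional mean of $\psi_i$ has modulus at most
\begin{equation}\label{e:cond}
m^C\exp(-cm^{1-\gamma}/h_1^2)\le n^{-10},
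\end{equation}
provided $c_1$ is small.

The measure $A\mapsto\E\,\theta_0\one\{w^T\tx_i\in A\}$ has density
\[q(y)=\E\,\theta_0\,\varphi_\rho\big(y-w_{\le M}^T(\tx_i)_{\le M}\big),\qquad\rho=|(\tx_i)_{>M}|\ge c\sqrt m\,h.\]
Here $q(0)=\varphi_{R_i}(0)\,\E[\theta_0\mid w^T\tx_i=0]\ge c/R_i$. From $|\varphi_\rho'|\le C\rho^{-1}\varphi_{2\rho}$ we get $|q'|\le C/(\rho R_i)$. Consequently
\begin{equation}\label{e:diag}
\E\,\theta_0\,\sigma(w^T\tx_i)\psi_i=(R_i/h_1)^{1/2}h_1^2\Big(q(0)+O\Big(\frac{h_1}{\rho R_i}\Big)\Big)\ge c\sqrt{\kappa/R_i}.
\end{equation}

For a unit vector $a$, let $f=\sum_ia_i\sqrt{b_i}\,\sigma(w^T\tx_i)$ and $\Psi=\sum_ia_i\psi_i$. Expand the products below, and apply \eqref{e:cond} to each term containing a factor $\psi_i$ whose index occurs only once. With \eqref{e:diag} and $R_i\le b_i$, this gives
\[\E\Psi^2\le C,\qquad\E\Psi^4\le m^C,\qquad\E\,\theta_0f\Psi\ge c\sqrt\kappa.\]
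Also $\|f\|_{L^{20}}\le m^C\sqrt n$. By H\"older's inequality,
\[\E(1-\theta)|f\Psi|\le(2n^{-3/4})^{7/10}\|f\|_{L^{20}}\|\Psi\|_{L^4}\le m^Cn^{-1/40}.\]
Hence $\E\,\theta\theta_0f\Psi\ge c\sqrt\kappa$. Cauchy--Schwarz gives $\E\,\theta\theta_0f^2\ge c\kappa$, which is the claim.

\emph{Step 3: all widths.} The constants in \eqref{e:block} and in Step 2 do not depend on $C_0$. For large $C_0$, the right side of \eqref{e:block} therefore dominates $cN\kappa I$. Form $\lfloor s/N\rfloor$ disjoint blocks of $N$ neurons. By Markov's inequality, at least half of them satisfy \eqref{e:block}, with probability $1-2n^{-3}$. Sum over these blocks and use $\theta_0\le1$.
\end{proof}

\begin{lma}\label{l:res}
Let $s\ge n$. Let $\Lambda$ be a large constant multiple of $\kappa$, and put $B_I=\Lambda(\sum_{i\in I}z_iz_i^T+\Lambda)^{-1}$. With probability at least $1-\delta$ over $W$, there is a weight $\theta(x,\xi)\in[0,1]$, depending only on $W$, with two properties. First, $\Tr\Gamma[(1-\theta)b^2]\le\eta_n$. Second, with conditional probability at least $1-n^{-2}$, every $I\subset[n]$ with $|I|\ge n-1$ satisfies
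\begin{equation}\label{e:res}
\big\|B_I^{1/2}\Gamma[\theta b^2]B_I^{1/2}\big\|_F^2\le\frac{C\kappa^2v_n}n,\qquad\big\|B_I^{1/2}\Gamma[\theta]B_I^{1/2}\big\|\le\frac1n.
\end{equation}
\end{lma}

\begin{proof}
Partition $\cS_*$ into the shells
\[\cS_l=\cS_*\cap\big\{l\le\max(|x_{\le r}|,|x_{\le r}|^{-1})<l+1\big\},\qquad1\le l\le(\log m)^\gamma.\]
Lemma~\ref{l:ball} and subgaussianity give $\PP(\cS_l)\le Ce^{-cl^{2/\gamma}}$ and $\PP(\cS_*^c)\le\eta_n$.

Put $\phi=l^{-1/2}z_{\tx}$ on $\cS_l$ and $\phi=0$ off $\cS_*$. Split it as $\phi^\ell+\phi^g+\phi^e$ by Lemma~\ref{l:lowf}. Let $\cG$ be the part of $\cS_*$ on which
\[|x_{>r}|\le1,\qquad|\phi|\le n,\qquad|\phi^g|^2\le C\kappa,\qquad|\phi^e|^2\le n^{-c}.\]
On $\cS_l$ we have $|\tx|\ge c/l$ unless $|\xi|>1/m$. Lemmas \ref{l:lowf} and \ref{l:highf}(b) therefore give $\PP(\cG^c)\le\eta_n$, jointly over $W,x,\xi$. By Markov's inequality, with probability $1-o(1)$ over $W$, we have $\PP(\cG^c\mid W)\le\eta_n$ and $\E_{x,\xi}|z_{\tx}|^4\le m$, and Lemma~\ref{l:sample} applies with $N=n-1$.

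The resulting weight has $\E(1-\theta)\le\eta_n$, so Cauchy--Schwarz gives the first property. By a union bound, with conditional probability $1-n^{-2}$,
\[\sum_{i\in I}z_iz_i^T+\Lambda\succeq\frac n3\sum_ll^{-1}\Gamma[\theta\one_{\cS_l}]\qquad\text{whenever }|I|\ge n-1.\]
This gives the second bound in \eqref{e:res}, because $\Lambda(\log m)^\gamma\to0$. It also shows that $B_I^{1/2}\Gamma[\theta\one_{\cS_l}]B_I^{1/2}$ has norm at most $t_l=3l\Lambda/n$. Since $\|B_I\|\le1$, its squared Hilbert--Schmidt norm is at most
\[\Phi_l=\sum_j\min\{t_l,\mu_j(\widehat T_{\cS_l})\}^2.\]

Let $U$ be the space in Lemma~\ref{l:lowf}. If a deterministic orthogonal projection $\Pi$ annihilates $\one_\cS U$, then Lemmas \ref{l:lowf} and \ref{l:highf}(a) give
\begin{equation}\label{e:fluct}
\E\big\|\Pi(\widehat T_\cS-T_\cS)\Pi\big\|_F^2\le\frac1s\E\|\Pi F_w\|_{L^2}^4\le\frac Cs\big(\kappa^2\PP(\cS)^{1/2}+n^{-c}\big).
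\end{equation}
Let the kernel of $\Pi$ be spanned by $\one_{\cS_l}U$ and the eigenvectors of $T_{\cS_l}$ with eigenvalue above $t_l$. By interlacing, $\Phi_l\le t_l^2\dim\ker\Pi+\|\Pi\widehat T_{\cS_l}\Pi\|_F^2$. Hence
\begin{align*}
\E\Phi_l&\le n^{1/5}t_l^2+2\int_0^{t_l}tN_{T_{\cS_l}}(t)\,dt+\frac Cs\big(\kappa^2\PP(\cS_l)^{1/2}+n^{-c}\big)\\
&\le Cl^2\big(\PP(\cS_l)^{1/2}+m^{-1/10}\big)\frac{\kappa^2v_n}n.
\end{align*}
In the integral we used Lemma~\ref{l:spec} for $t\ge e^{-\log^2m}/n$, and $tN_{T_{\cS_l}}(t)\le\Tr T_{\cS_l}\le C$ for smaller $t$.

On $\cG\cap\cS_l$ we have $b\le5l$. The Hilbert--Schmidt norm in \eqref{e:res} is therefore at most $25\sum_ll^2\Phi_l^{1/2}$. This depends only on $W$ and has mean at most $C\kappa\sqrt{v_n/n}$. Apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
\begin{proof}
For $\lambda\ge m^{-C}$, let $G=(Z^TZ+\lambda)^{-1}$. Then $GZ^TZG\preceq(Z^TZ)^\dagger$ and $\|GZ^TZG\|\le1/\lambda$. By \eqref{e:shift},
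\[\VR/\sigma_0^2\ge\tfrac12\|\Gamma^{1/2}GZ^T\|_F^2-n^{-c}.\]
Let $Q$ project onto the span of the top $k$ eigenvectors of $\Gamma$, where $k\le\operatorname{rank}\Gamma$ depends only on $W$. By Cauchy--Schwarz,
\[\Tr(QGZ^TZ)\le\|\Gamma^{1/2}GZ^T\|_F\,\|(\Gamma^\dagger)^{1/2}QZ^T\|_F.\]
Given $W$, the square of the last factor has mean $nk$. So with probability at least $1-\delta/2$,
\begin{equation}\label{e:cs}
\VR/\sigma_0^2\ge c\,\frac{[\Tr(QGZ^TZ)]^2}{nk}-n^{-c}.
\end{equation}

\emph{The case $n\le s\le nm$.} Take $k=\operatorname{rank}\Gamma\le s$, so that $QZ^T=Z^T$ almost surely. Apply Lemma~\ref{l:min} to the first $n'=\lfloor n/C_0\rfloor$ samples. By interlacing, $ZZ^T$ has $n'$ eigenvalues that are at least $\lambda=c\kappa/m$. The trace in \eqref{e:cs} is then at least $n'/2$. Thus $\VR/\sigma_0^2\ge cn/s\ge cv_n/2$.

\emph{The case $s>nm$.} Take $\lambda=\Lambda$ from Lemma~\ref{l:res}, and $k=\lceil\varepsilon n/m\rceil$ for a small constant $\varepsilon$. By Lemma~\ref{l:spec}, $N_{T_{\cS_*}}(2t)\ge4k$ for $t=c\kappa/(mk)$, with $c$ independent of $\varepsilon$. Let $\Pi$ have kernel $\one_{\cS_*}U$. By \eqref{e:fluct}, with probability $1-\delta/8$, the number of singular values of $\Pi(\widehat T_{\cS_*}-T_{\cS_*})\Pi$ above $t$ is at most
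\[C\kappa^2/(st^2)\le C\varepsilon k\le k.\]
Weyl's inequality and interlacing give $N_\Gamma(t)\ge4k-n^{1/5}-k\ge k$. Hence $Q\preceq\Gamma/t$.

Let $B=B_{[n]}=\Lambda G$. The matrix $B^{1/2}QB^{1/2}$ has rank $k$, so its trace is at most the sum of the top $k$ eigenvalues of $B^{1/2}\Gamma B^{1/2}/t$. By Lemma~\ref{l:res}, applied with $\delta/8$,
\[\Tr(QB)\le\frac1t\Big(\sqrt k\,\|B^{1/2}\Gamma[\theta]B^{1/2}\|_F+\Tr\Gamma[1-\theta]\Big)\le(C\sqrt\varepsilon+\eta_n)k\le\frac k2.\]
Thus $\Tr(QGZ^TZ)=k-\Tr(QB)\ge k/2$. Now \eqref{e:cs} gives $\VR/\sigma_0^2\ge c/m\ge cv_n/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}
\begin{proof}
Write $\sigma(w^T\tx)-\sigma(w^Tx)=\one\{w^Tx>0\}\,w^T\xi+\Delta$. The remainder satisfies $|\Delta|\le|w^T\xi|$, and it vanishes unless $w^Tx$ and $w^T\tx$ differ in sign. Polar coordinates in the plane of $x$ and $\xi$ give
\[\E_w\Delta^2\le C|\xi|^2\min\{1,|\xi|/|x|\}.\]
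By \eqref{e:laplace}, $\E\Delta^2\le C\tau^3+Ce^{-cd}$. The features formed from the linear term have a second moment matrix of norm at most $\sigma_\xi^2\|W\|^2/s$, and $\E\|W\|^2\le C(s+d)$. Therefore $\E\|\Omega\|\le C\nu$.

By Markov's inequality, with probability $1-\delta/2$,
\[\|\Omega\|\le C\nu,\qquad|(Z_0-Z)\beta_*|^2\le Cn\nu|\beta_*|^2,\qquad\frac1s\sum_j\E_{x,\xi}(w_j^T\tx)^2\le C.\]
Given $W$, the last bound makes $|z_{\tx}|$ subgaussian with bounded norm. Apply Lemma~\ref{l:fock}, with no bad pairs, to the vectors $\one\{|z_i|\le m\}(n\Gamma+m^4)^{-1/2}z_i$. The truncation changes $\Gamma$ by $O(e^{-cm^2})$ in trace. So with probability $1-n^{-3}$ we have $Z^TZ+m^4\succeq n\Gamma/2$. Then \eqref{e:shift} gives
\[\Gamma_0\preceq\frac4nZ^TZ+\Big(\frac{4m^4}n+C\nu\Big)I.\]
Since $Z(I-Z^\dagger Z)=0$, the bound on $\BR$ follows. With Lemma~\ref{l:min} we also get $\|\Gamma_0^{1/2}Z^\dagger\|^2\le m^C\nu$, which gives the bound on $\ER$.
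\end{proof}

\section{Concentration Inequalities}\label{app:conc}
\begin{lma}\label{l:ball}
Let $E$ denote a fixed affine subspace of dimension at most three. For $6\le j\le d/2$, any subvector $y$ of $x$ or of $\tx$ that contains coordinates $j+1,\dots,2j$ satisfies
\[\PP\big(\dist(y,E)^2\le cj^{1-\gamma}\big)\le2e^{-cj}.\]
Consequently, for $t>0$ and $D\le d$,
\begin{equation}\label{e:laplace}
\E e^{-t\dist(x_{\le D},E)^2}\le Ce^{-c\min(t^{1/\gamma},D)},\qquad\E\big(h+\dist(\tx,E)\big)^{-2}\le C.
\end{equation}
The constants depend on the law of $u_1$ only through its subgaussian norm.
\end{lma}

\begin{proof}
Condition on $\xi$, absorb it into $E$, and project onto the block of coordinates. The distance is at least $(2j)^{-\gamma/2}|Pu-a|$ for a vector $a$ and an orthogonal projection $P$ of rank at least $j-3$. For independent centered subgaussian entries of variance one, \cite[Corollary 2.4]{RV} gives
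\[\PP(|Au-a|\le c\|A\|_F)\le2\exp(-c\|A\|_F^2/\|A\|^2)\]
for every matrix $A$ and vector $a$. This proves the first claim. Taking $j\asymp\min(t^{1/\gamma},D)$ proves the second, for $\tx$ as well as for $x$. In particular $\PP(\dist(\tx,E)\le\varepsilon)\le C\exp(-c\varepsilon^{-2/\gamma})$ for $\varepsilon\ge h$, which proves the third.
\end{proof}

The next lemma is the step that avoids a logarithmic loss.

\begin{lma}\label{l:fock}
Let $n/2\le N\le n^2$, $p=\lceil6m\rceil$ and $\varepsilon=2^{-8}$. Let $X_1,\dots,X_N$ be i.i.d., let $v_j=v(X_j)$ be vectors with $|v_j|^2\le\varepsilon$, and let $S=\sum_jv_jv_j^T$ have mean $Q\preceq I$. Suppose there is a symmetric set of bad pairs, of probability at most $\delta_n$, such that $\|\sum_{j\in I}v_jv_j^T\|\le\varepsilon$ whenever $|I|\le p$ and $(X_j)_{j\in I}$ contains no bad pair. Then $\|S-Q\|\le1/2$ with probability at least $1-n^{-3}$.
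\end{lma}

\begin{proof}
Give matrix-valued functions of $X_1,\dots,X_N$ the inner product $\langle F,F'\rangle=\E\Tr F^TF'$, with norm $[F]$. Let $F=\sum_IF_I$ be the Hoeffding decomposition: $F_I$ depends only on $(X_j)_{j\in I}$ and has mean zero in each of these variables. We say that $F$ has degree at most $p$ if $F_I=0$ for $|I|>p$. Let $E_j$ integrate out $X_j$, and let $D_j=1-E_j$.

Take $F,F'$ of degree at most $p$. In $\langle F',SF\rangle=\sum_j\langle v_j^TF',v_j^TF\rangle$, substitute $F=E_jF+D_jF$, and likewise for $F'$. The terms with two factors $E_j$ sum to $\sum_I(1-|I|/N)\langle F'_I,QF_I\rangle$. In particular $\sum_j[v_j^TE_jF]^2\le[F]^2$. With $d(F)^2=\sum_j[v_j^TD_jF]^2$, Cauchy--Schwarz gives
\begin{equation}\label{e:form}
|\langle F',(S-Q)F\rangle|\le\frac pN[F][F']+d(F)[F']+[F]d(F')+d(F)d(F').
\end{equation}
For fixed $j$, the functions $v_j^TF_I$ with $I\ni j$ are orthogonal, because two such sets differ at an index other than $j$. Thus
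\begin{equation}\label{e:dF}
d(F)^2=\sum_I\E\Tr\Big(F_I^T\sum_{j\in I}v_jv_j^T\,F_I\Big).
\end{equation}
This is always at most $p\varepsilon[F]^2$. Given $X_i,X_j$, the $F_I$ with $I\supset\{i,j\}$ are still orthogonal, and they sum to $D_iD_jF$. So \eqref{e:dF} also gives
\begin{align}
d(F)^2&\le\varepsilon[F]^2+p\varepsilon\sum_{i<j}\E\,\one\{(X_i,X_j)\text{ bad}\}\|D_iD_jF\|_F^2\notag\\
&\le\varepsilon[F]^2+8p\varepsilon N^2\delta_n\max_{i<j}\sup_{X_i,X_j}\E\big(\|F\|_F^2\mid X_i,X_j\big).\label{e:bad}
\end{align}

Let $F^{(k)}=(S-Q)^k$, which has degree at most $k$. To bound the supremum, freeze $X_i$ and $X_j$. For $F$ of degree at most $p$ in the other variables, the same splitting gives
\[0\le\langle F,SF\rangle\le(2+2p\varepsilon+2\varepsilon)[F]^2.\]
The compression of multiplication by $S-Q$ to these functions therefore has norm at most $2p$. Since $\|S-Q\|_F\le N$, the supremum in \eqref{e:bad} for $F^{(k)}$, $1\le k\le p$, is at most $N^2(2p)^{2p}=e^{O(m\log m)}$. Hence
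\[d(F^{(k)})\le\sqrt\varepsilon\,a_k,\qquad\text{where }a_k=[F^{(k)}]+n^{-10}.\]
Apply \eqref{e:form} to $F^{(k)}$ and $F^{(k+1)}$ for $1\le k<p$. It gives $(a_{k+1}-n^{-10})^2\le a_ka_{k+1}/4$, so $a_{k+1}\le a_k/4+2n^{-10}$. Thus $a_p\le4^{1-p}N+3n^{-10}$. Finally, $\PP(\|S-Q\|>1/2)\le4^pa_p^2\le n^{-3}$.
\end{proof}

\begin{lma}\label{l:sample}
Let $n/2\le N\le n^2$ and $\Lambda\ge1/n$. Let $\phi=\phi^\ell+\phi^g+\phi^e$ be a random vector, where $\phi^\ell$ lies in a fixed subspace of dimension at most $n^{1/5}$. Suppose that on an event $\cG$,
\[|\phi|\le n,\qquad|\phi^g|^2\le2^{-9}\Lambda,\qquad|\phi^e|^2\le\Lambda/m^2.\]
Suppose also that two independent copies satisfy $|\langle\phi^g_1,\phi^g_2\rangle|\le\Lambda/m^2$ with probability $1-\delta_n$. Then there is a weight $0\le\theta\le\one_\cG$ with $\E(\one_\cG-\theta)\le n^{-3/4}$ such that $N$ independent copies satisfy
\[\sum_{j\le N}\phi_j\phi_j^T+\Lambda I\succeq\frac N2\E\,\theta\phi\phi^T\]
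with probability at least $1-n^{-3}$.
\end{lma}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of the subspace, and put $A_\theta=N\E\,\theta\phi\phi^T+\Lambda I$. Choose $\theta$ to minimize
\[-\log\det(V^TA_\theta^{-1}V)-Nm^{-2}\,\E\theta\qquad\text{over }0\le\theta\le\one_\cG.\]
A minimizer exists by weak-$*$ compactness. Since $\Lambda I\preceq A_\theta\preceq(\Lambda+n^4)I$, the first term varies by at most $6mn^{1/5}$. Comparison with $\one_\cG$ gives $\E(\one_\cG-\theta)\le6m^3n^{1/5}/N\le n^{-3/4}$.

Let $\Pi$ project orthogonally onto the range of $A_\theta^{-1/2}V$. The derivative of the objective in a direction $\dot\theta$ is
\[N\,\E\,\dot\theta\big(|\Pi A_\theta^{-1/2}\phi|^2-m^{-2}\big).\]
By minimality, $|\Pi A_\theta^{-1/2}\phi|\le1/m$ almost surely on $\{\theta>0\}$. Put $v=\sqrt\theta A_\theta^{-1/2}\phi$. Then
\[|\Pi v|\le1/m,\qquad(I-\Pi)v=\sqrt\theta\,(I-\Pi)A_\theta^{-1/2}(\phi^g+\phi^e).\]
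Call a pair bad if $|\langle\phi_1^g,\phi_2^g\rangle|>\Lambda/m^2$. Consider at most $p=\lceil6m\rceil$ copies with no bad pair. By Gershgorin's theorem and the triangle inequality, the matrix with columns $v_j$ has norm at most
\[2\sqrt p/m+(2^{-9}+p/m^2)^{1/2}\le2^{-4}.\]
Lemma~\ref{l:fock} now gives $\sum_j\theta_j\phi_j\phi_j^T\succeq N\E\,\theta\phi\phi^T-A_\theta/2$, which implies the claim.
\end{proof}

\section{Eigenvalues of the Population Kernel}
\begin{lma}\label{l:spec}
Let $|\log(nt)|\le\log^2m$. For every event $\cS\subset\cS_*$ determined by $x_{\le r}$, with $e_\cS=\E[\one_\cS/|x_{\le r}|]$,
\[tN_{T_\cS}(t)\le C\frac\kappa m\big(e_\cS+m^{-1/10}\big).\]
Moreover, $tN_{T_{\cS_*}}(t)\ge c\kappa/m$.
\end{lma}

\begin{proof}
Put $L=r^2$. We first count eigenvalues on average over windows of logarithmic length $L$, and then remove the averaging.

\emph{Step 1: the counting function.} For a trace class $K\succeq0$, let $D_K(y)=e^{-y}N_K(e^{-y})$. It is monotone in $K$ and at most $\Tr K$. Also $e^yD_K(y)$ is nondecreasing, and $D_{aK}(y)=aD_K(y+\log a)$. The inequalities of Lidskii and Weyl give
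\begin{gather}
\int|D_K-D_{K'}|\le\|K-K'\|_1,\label{e:lid}\\
D_{(A+B)(A+B)^*}(y)\le4D_{AA^*}(y+\log4)+4D_{BB^*}(y+\log4).\label{e:weyl}
\end{gather}
We have
\[\int_y^\infty D_K=\sum_j\min\{\mu_j(K),e^{-y}\}=\min_P\big\{e^{-y}\operatorname{rank}P+\Tr K(I-P)\big\},\]
where $P$ ranges over orthogonal projections. The last formula shows that this quantity is concave and subadditive in $K$. For $K=K_1+\dots+K_k$ it follows that
\[\sum_j\int_{y+\log k}^\infty D_{K_j}\le\int_y^\infty D_K\le\sum_j\int_y^\infty D_{K_j}.\]
Now let $K=\sum_jp_jK_j$ have at most $e^{L/100}$ terms, with $0\le p_j\le1$ and $\Tr K_j\le1$. Discard the terms with $p_j<e^{-L/50}$ using \eqref{e:lid}, and apply the last display at both ends of an interval $I$. This gives
\begin{equation}\label{e:mix}
\sum_jp_j\int_{I^-}D_{K_j}-\eta_n\le\int_ID_K\le\sum_jp_j\int_{I^+}D_{K_j}+\eta_n.
\end{equation}
Here $I^+$ and $I^-$ are obtained by moving both endpoints outward or inward by $3L/100$.

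If $\Tr G=1$, let $Y_G$ take the value $\log(1/\mu_j(G))$ with probability $\mu_j(G)$. Tensor products correspond to sums of independent variables, and
\begin{equation}\label{e:conv}
D_G(y)=\E\,e^{Y_G-y}\one\{Y_G<y\},\qquad D_{K\otimes G}(y)=\E D_K(y-Y_G).
\end{equation}

\emph{Step 2: one frequency.} Let $k_a$ be the operator on $L^2(u_1)$ with kernel $e^{-a(u-u')^2/2}=\E_{w_1}e^{\mathrm i\sqrt aw_1(u-u')}$, and let $Y(a)=Y_{k_a}$. By \eqref{e:degree} below, $\sum_{j>k}\mu_j(k_a)\le Ca/k$ for $k\ge1$. Hence $\mu_1(k_a)\ge1-Ca$ and
\[\PP(Y(a)>y)\le\min_{k\ge1}\,(ke^{-y}+Ca/k)\le e^{-y}+C\sqrt{ae^{-y}}.\]
The first three moments of $Y(a)$ are therefore at most $Ca\log^3(e/a)$ for $a\le1$, and at most $C\log^3(ea)$ for $a\ge1$.

Fix a small $a_0>0$. For $a\in[a_0,2a_0]$ we have $3/4\le\mu_1(k_a)\le\|k_a\|_F\le1-c$, so $\operatorname{Var}Y(a)\ge c$. The entropy $H(a)=\E Y(a)$ is nondecreasing, because $k_{a+a'}$ is an average of unitary conjugates of $k_a$ and entropy is concave. Put $c_*=\int_0^\infty H(y^{-\gamma})\,dy\in(0,\infty)$.

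Let $x^\circ$ be $x$ with a fixed set of at most $r+L^2$ coordinates deleted. For $1/h\le\omega\le e^{\log^2m}$, let $G_\omega$ be the operator on $L^2(x^\circ)$ with kernel $e^{-\omega^2|x^\circ-y^\circ|^2/2}$. With $v=\omega^{2/\gamma}\ge M$, it is the tensor product of the $k_{(v/i)^\gamma}$ over the retained indices $i$. Thus $Y=Y_{G_\omega}$ is a sum of independent variables, its variance is of order $v$, and the third absolute central moments sum to $O(v)$. By monotonicity of $H$, comparison of the sum with an integral gives
\[\E Y=c_*v+O(L^2\log^3v)=c_*v+o(\sqrt v).\]

We use the nonuniform Berry--Esseen bound \cite{Bik}. For a sum of independent variables with variance $\varsigma^2$ and third absolute central moments summing to $\rho_3$, it states that the standardized distribution function differs from the normal one at $z$ by at most $C\rho_3\varsigma^{-3}(1+|z|)^{-3}$. Hence, for a large constant $C_1$,
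\begin{equation}\label{e:local}
cv^{-1/2}\one\{|y-\E Y|\le\sqrt v\}\le\PP(|Y-y|\le C_1)\le Cv^{-1/2}\Big(1+\frac{|y-\E Y|}{\sqrt v}\Big)^{-3}.
\end{equation}
By \eqref{e:conv}, $D_{G_\omega}(y)$ obeys the same upper bound with $c_*v$ in place of $\E Y$. It is at least $cv^{-1/2}$ when $|y-c_*v|\le\sqrt v/2$.

\emph{Step 3: the critical band.} Let $\omega_*=(m/c_*)^{\gamma/2}$, and take $\epsilon_0$ so small that $\omega_*\ge2/h$. Let $\chi$ be smooth with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$. On $[1/h,e^{\log^2m}]$, define
\[\hat f_1(\omega)=-\frac{\chi(m^{2/5}(\omega/\omega_*-1))}{2\pi\omega^2},\qquad\hat f_2(\omega)=-\frac1{2\pi\omega^2}-\hat f_1(\omega),\]
and let $f_j(t)=\int\hat f_j(\omega)e^{\mathrm i\omega t}d\omega$. Then $g=f_1+\bar f_1+f_2+\bar f_2$ up to a uniform error $\eta_n$. Each $f_j$ is $O(\log^2m)$-Lipschitz.

We have $\omega^{-4}d\omega=\frac\gamma2v^{-1-3\gamma/2}dv$. This is at most $C(\kappa/m)\,dv$, and it has that order when $v\asymp m$. On the support of $\hat f_2$ we have $|c_*v-m|\ge cm^{3/5}$. By Step 2, the functions $d_j(y)=\int\hat f_j^2D_{G_\omega}(y)\,d\omega$ satisfy
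\begin{equation}\label{e:band}
\begin{aligned}
&d_1(y)\le C\kappa/m&&\text{for all }y,\\
&d_1(y)\ge c\kappa/m,\quad d_2(y)\le C\kappa m^{-6/5}&&\text{for }|y-m|\le\sqrt m.
\end{aligned}
\end{equation}

\emph{Step 4: windows.} Let $A[f]:L^2(w)\to L^2(x)$ have kernel $\one_\cS f(w^Tx)$, and let $K[f]=A[f]A[f]^*$. In this step $f$ is $f_1$ or $f_2$, and up to $L^2$ coordinates beyond the $r$-th may be deleted from $x$. Let $x^\circ$ consist of the retained coordinates beyond the $r$-th.

Partition $\cS$ into $e^{O(r\log^2m)}\le e^{L/100}$ cells, on each of which $x_{\le r}$ varies by at most $e^{-\log^2m}$. On each cell replace $x_{\le r}$ by one of its values $a$. This changes $A[f]$ by $\eta_n$ in Hilbert--Schmidt norm, and hence $A[f]^*A[f]$ by $\eta_n$ in trace norm. The latter operator becomes $\sum_ap_aA_a^*A_a$, where $p_a$ is the probability of the cell and $A_a$ maps into $L^2(x^\circ)$. Since $w_{\le r}^Ta\sim\mathcal N(0,|a|^2)$,
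\[A_aA_a^*=\int\varphi_{|a|}(t)K^t\,dt,\qquad K^t(x^\circ,y^\circ)=\E_wf(t+w^Tx^\circ)\overline{f(t+w^Ty^\circ)}.\]
By Plancherel's theorem, $\bar K=\int K^tdt=2\pi\int\hat f^2G_\omega\,d\omega$. Thus $A_aA_a^*\preceq\bar K/|a|$.

The operator $G_\omega$ factors through the kernel $e^{\mathrm i\omega w^Tx^\circ}$, so $\|G_\omega-G_{\omega'}\|_1\le C|\omega-\omega'|$. We may therefore discretize $\omega$ with mesh $e^{-\log^2m}$ at a cost $\eta_n$. Apply \eqref{e:mix} to the cells and then to the frequencies. For every interval $I$ of length $L$, we obtain
\begin{equation}\label{e:winup}
\int_ID_{K[f_j]}\le Ce_\cS\int_{2I}d_j+\eta_n,
\end{equation}
where $2I$ is the concentric interval of twice the length.

For a lower bound, take $\cS=\cS_0=\{u_1\ge c,\ |x_{\le r}|\le C\}$, with constants such that $\PP(\cS_0)\ge c$. Then $A_aA_a^*\succeq c\int_{-2}^2K^tdt$. For $f=f_1$, the omitted part of $\bar K$ has trace at most
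\[\int_{|t|>1}|f_1|^2+\PP(|w^Tx^\circ|>1).\]
Both terms are smaller than every power of $1/m$. For the first, $\hat f_1$ is a smooth bump of width $\omega_*m^{-2/5}\ge cm^{1/10}$. For the second, $w^Tx^\circ$ has subexponential norm $O(r^{(1-\gamma)/2})=O((\log m)^{-2})$. Using \eqref{e:lid}, the lower bound in \eqref{e:mix} twice, and \eqref{e:band}, we get
\begin{equation}\label{e:winlow}
\int_ID_{K[f_1]}\ge cL\kappa/m\qquad\text{if }\cS=\cS_0,\ |I|=L,\ I\subset[m-\sqrt m,m+\sqrt m].
\end{equation}

\emph{Step 5: removing the windows.} Let $|y-m|\le2\log^2m$. Call an operator $A$ \emph{thin} if $D_{AA^*}(y)\le C\kappa m^{-11/10}$ for all such $y$. We always have $D_K(y)\le e\int_y^{y+1}D_K$, and $e_\cS\le(\log m)^\gamma$. So \eqref{e:band} and \eqref{e:winup} show that $A[f_2]$ is thin. The same holds for $A[\bar f_2]$, since conjugation preserves singular values.

Choose a set $J$ of $L^2$ indices with $\omega_*^2i^{-\gamma}\in[a_0,2a_0]$; these indices are of order $m$. Let $A'$ and $K'$ be $A[f_1]$ and $K[f_1]$ with the coordinates in $J$ deleted. Let $A^J$ have kernel $e^{\mathrm i\omega_*w_J^Tx_J}$, and put $G^J=A^JA^{J*}$. By Plancherel's theorem,
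\[\int|f_1(t+t')-f_1(t)e^{\mathrm i\omega_*t'}|^2dt\le2\pi t'^2\int\hat f_1^2(\omega-\omega_*)^2d\omega\le C\kappa m^{-6/5}\omega_*^2t'^2.\]
Take $t=w_{J^c}^Tx_{J^c}$, whose density given $x$ is at most $1/|x_{\le r}|$. Take $t'=w_J^Tx_J$, for which $\omega_*^2\E t'^2\le CL^2$. Then
\[\|A[f_1]-A'\otimes A^J\|_F^2\le Ce_\cS L^2\kappa m^{-6/5},\]
so this difference is thin.

The variable $Y_J=Y_{G^J}$ has mean $O(L^2)$ and satisfies \eqref{e:local} with $v=L^2$. Put $y_0=y-\E Y_J$. For every $y'$ we have $c\int_{y'-2C_1}^{y'}D_{K'}\le D_{K'}(y')\le e\int_{y'}^{y'+1}D_{K'}$. Inserting this into \eqref{e:conv} gives
\[\frac cL\int_{|y'-y_0|\le L/2}D_{K'}(y')\,dy'\le D_{K'\otimes G^J}(y)\le\frac CL\int\frac{D_{K'}(y')\,dy'}{(1+|y'-y_0|/L)^3}.\]
Summing \eqref{e:winup} over windows bounds the right side by $Ce_\cS\kappa/m+\eta_n$. For $\cS=\cS_0$, \eqref{e:winlow} bounds the left side below by $c\kappa/m$.

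Finally, apply Lemma~\ref{l:lowf} with $\xi=0$, and recall that $\E(\sigma(w^T\tx)-\sigma(w^Tx))^2\le\tau^2$. The operator with kernel $\one_\cS\sigma(w^T\tx)$ thus differs from $A[g]$ by an operator of rank at most $n^{1/5}$ and one of Hilbert--Schmidt norm at most $n^{-c}$. Both are thin. So it differs from $A[f_1+\bar f_1]$ by a bounded number of thin operators, and \eqref{e:weyl} gives the upper bound of the lemma.

On $\cS_0$ the first coordinate is at least $c$. The kernel of $A[f_1]A[\bar f_1]^*$ is then bounded by
\[\iint|\hat f_1(\omega)\hat f_1(\omega')|\,e^{-|\omega x+\omega'x'|^2/2}\,d\omega\,d\omega'\le e^{-cm^\gamma}\le n^{-2}.\]
Hence $K[f_1+\bar f_1]\succeq K[f_1]-2n^{-2}I$. Using \eqref{e:weyl} to discard the thin operators gives $tN_{T_{\cS_0}}(t)\ge c\kappa/m$. Since $T_{\cS_0}$ is a compression of $T_{\cS_*}$, the proof is complete.
\end{proof}

\section{Frequency Decomposition of the ReLU Activation}\label{app:relu}
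\begin{lma}\label{l:lowf}
If $\epsilon_0$ is small enough, there is a space $U$ of functions of $x$, of dimension at most $n^{1/5}$, and a decomposition
\[\sigma(w^T\tx)=\ell(x,w)+g(w^T\tx)+e(x,\xi,w),\qquad\ell(\cdot,w)\in U,\]
such that
\[\E_w(\E_{x,\xi}e^2)^2\le n^{-c},\qquad\PP\Big(\frac1n\sum_ie(x_i,\xi_i,w)^2>n^{-c}\Big)\le n^{-2}.\]
\end{lma}

\begin{proof}
The identity $|t|/2=\pi^{-1}\int_0^\infty(1-\cos\omega t)\omega^{-2}d\omega$ gives
\[\bar\sigma(t):=\sigma(t)-g(t)=\frac t2+\frac h\pi+\frac1\pi\int_0^{1/h}\frac{1-\cos\omega t}{\omega^2}\,d\omega.\]
This function is $2$-Lipschitz, and $|\bar\sigma(t)|\le|t|+1$.

Expand $e^{\mathrm iau_1}$ in the orthonormal polynomials of the law of $u_1$. The squared moduli of the coefficients define a random degree $k(a)$. Taylor's theorem gives $\PP(k(a)\ge j)\le\E|au_1|^{2j}/(j!)^2\le(Ca^2/j)^j$. Therefore
\begin{equation}\label{e:degree}
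\E k(a)\le Ca^2.
\end{equation}

Let $P_{\mathbf k}$ denote the product polynomials in $u$. With $t_i=(M/i)^\gamma$, give a multi-index the weight
\[\pi(\mathbf k)=\prod_{i:\,k_i>0}\min(t_i,1)\,k_i^{-2}.\]
Then $\sum_{\mathbf k}\pi(\mathbf k)\le\prod_i(1+2\min(t_i,1))\le e^{CM}$. For small $\epsilon_0$, the set $\mathcal K=\{\pi\ge n^{-1/10}\}$ thus has at most $n^{1/5}$ elements. Let $\Pi$ project in $L^2(x)$ onto the corresponding polynomials.

Put $\rho=(\gamma-1)/(2\gamma)<1/2$ and $q=\lceil320/\rho\rceil$. Let $\|\cdot\|_*$ be the norm of $L^{2q}(w;L^2(x))$. In the expansion of $e^{\mathrm i\omega w^Tx}$, the degrees in different coordinates are independent. For $|\omega|\le1/h$, Markov's inequality for $\pi(\mathbf k)^{-\rho}$ and \eqref{e:degree} give
\[\|(I-\Pi)e^{\mathrm i\omega w^Tx}\|_{L^2(x)}^2\le n^{-\rho/10}\prod_i\big(1+C\max(t_i,t_i^{1-\rho})\,w_i^2\big),\]
where $w_i$ now denotes a coordinate of $w$. Since $\gamma(1-\rho)>1$, the product has $L^q(w)$ norm at most $e^{CM}$, with $C$ independent of $\epsilon_0$. For small $\epsilon_0$, we get $\|(I-\Pi)e^{\mathrm i\omega w^Tx}\|_*\le n^{-\rho/40}$.

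We also have $\|1-\cos(\omega w^Tx)\|_*\le C\omega^2$. The range of $\Pi$ contains the constants and every $u_i$ with $t_i\ge n^{-1/10}$, so $\|(I-\Pi)w^Tx\|_*\le Cn^{-\rho/10}$. Integrating over $\omega$ yields
\begin{equation}\label{e:approx}
\|(I-\Pi)\bar\sigma(w^Tx)\|_*\le Cn^{-\rho/80}.
\end{equation}

The event $\mathcal A=\{\sum_{\mathcal K}P_{\mathbf k}^2\le\sqrt n\}$ has probability at least $1-n^{-3/10}$. Set
\[U=\one_{\mathcal A}\operatorname{range}\Pi,\qquad\ell=\one_{\mathcal A}\Pi\bar\sigma(w^Tx),\qquad e_0=\bar\sigma(w^Tx)-\ell.\]
Then $|e-e_0|\le2|w^T\xi|$, and
\[\E_xe_0^2\le\|(I-\Pi)\bar\sigma(w^Tx)\|_{L^2(x)}^2+n^{-3/20}\|\bar\sigma(w^Tx)\|_{L^4(x)}^2.\]
With \eqref{e:approx}, this proves the first estimate.

By Markov's inequality in \eqref{e:approx}, outside a set of $w$ of probability $n^{-3}$ we have $\E_xe_0^2\le n^{-c}$, $\E_x(w^Tx)^2\le Cm$ and $|w|^2\le Cd$. For such $w$, we have $|\ell|\le n^{1/4}m$. With probability $1-n^{-3}$, all samples also satisfy $|w^Tx_i|\le Cm$ and $|w^T\xi_i|\le\tau m$. Bernstein's inequality for $\min(e_0^2,4\sqrt n\,m^2)$ now proves the second estimate.
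\end{proof}

\begin{lma}\label{l:highf}
Let primes denote independent copies.

(a) For every event $\cS$ determined by $x$, $\ \E_w\big(\E_{x,\xi}\one_\cS\,g(w^T\tx)^2\big)^2\le C\kappa^2\PP(\cS)^{1/2}$.

(b) For $s\ge n$, with probability $1-\delta_n$ over $W,\tx,\tx'$,
\[\frac1s\sum_jg(w_j^T\tx)^2\le\frac{C\kappa}{h+|\tx|}+e^{-\sqrt m},\qquad\Big|\frac1s\sum_jg(w_j^T\tx)g(w_j^T\tx')\Big|\le e^{-\sqrt m}.\]

(c) There is a function $\theta_0(w)\in(0,1]$ of $w_{\le M}$ with $\E[\theta_0\mid w^Tv=0]\ge c$ for every $v\ne0$, such that, with probability $1-\delta_n$ over the sample and $w,w'$,
\[\frac{\theta_0(w)}n\sum_ib_i\,g(w^T\tx_i)^2\le C\kappa,\qquad\Big|\frac1n\sum_ib_i\,g(w^T\tx_i)g(w'^T\tx_i)\Big|\le e^{-\sqrt m}.\]
\end{lma}

\begin{proof}
Integration by parts gives $|g(t)|\le Ch^2/(h+|t|)$. So for a Gaussian variable $G$ with any mean and standard deviation $a$, we have $\E g(G)^2\le C\kappa/(h+a)$. Conditioning on $w^T\tx$ gives
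\[\E_wg(w^T\tx)^2g(w^T\tx')^2\le\frac{C\kappa^2}{(h+|\tx|)(h+\dist(\tx',\R\tx))}.\]
Part (a) follows from \eqref{e:laplace} and Cauchy--Schwarz.

By Hoeffding's inequality, each empirical average in (b) and (c) is within $e^{-\sqrt m}/2$ of its conditional mean, with probability $1-\delta_n$. It remains to bound these means. Write $g(t)=\int e^{\mathrm i\omega t}d\mu(\omega)$, where $\mu$ is supported in $|\omega|\ge1/h$ and has total variation at most one. Let $j=\lceil m\log^2m\rceil$.

In (b), the first mean was bounded above. The second has modulus at most $\exp(-\dist(\tx,\R\tx')^2/(2h^2))$. By Lemma~\ref{l:ball}, this is at most $\exp(-cj^{1-\gamma}m^\gamma)\le e^{-\sqrt m}/2$ with probability $1-\delta_n$.

For the second mean in (c), let $\Xi$ be the characteristic function of $x_{>M}$. Since $b$ depends only on $x_{\le M}$, this mean has modulus at most
\[C\iint|\Xi(\omega w+\omega'w')|\,d|\mu|(\omega)\,d|\mu|(\omega').\]
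Let $k=\lceil(\log m)^{2\gamma}\rceil$. Let $\bar x$ be $(2k)^{-1/2}$ times a sum of $k$ independent copies of $x-x'$. It has the same form as $x$, with a subgaussian constant independent of $k$. By Lemma~\ref{l:ball},
\[\E_{w,w'}|\Xi(\omega w+\omega'w')|^{2k}=\E e^{-k(\omega^2+\omega'^2)|\bar x_{>M}|^2}\le2e^{-cj}+e^{-ckj^{1-\gamma}/h^2}\le3e^{-cj}.\]
By the inequalities of Minkowski and Markov, the modulus of the mean exceeds $e^{-\sqrt m}/2$ with probability at most $(Ce^{\sqrt m})^{2k}e^{-cj}=\delta_n$.

Finally, define
\[\varrho(w)=\int_\R e^{-h|\omega|}\big|\E_x\,b(x)e^{\mathrm i\omega w_{\le M}^Tx_{\le M}}\big|\,d\omega,\qquad\theta_0=\frac1{1+\varrho}.\]
We have $g(t)^2\le Ch^2/(1+t^2/h^2)=\frac C2\kappa\int e^{-h|\omega|}e^{\mathrm i\omega t}d\omega$. By independence, $\E_{x,\xi}\,b\,g(w^T\tx)^2\le C\kappa\varrho(w)$. This bounds the first mean in (c).

Given $w^Tv=0$, the vector $w$ is standard Gaussian on $v^\perp$. The conditional second moment of the modulus in $\varrho$ is therefore at most
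\[\E\,b(x)b(x')\exp\Big(-\frac{\omega^2}2\dist\big((x-x')_{\le M},\R v_{\le M}\big)^2\Big)\le Ce^{-c\min(|\omega|^{2/\gamma},M)},\]
by Cauchy--Schwarz and \eqref{e:laplace}. Hence $\E[\varrho\mid w^Tv=0]\le C+Ch^{-1}e^{-cM}\le C$. Jensen's inequality gives $\E[\theta_0\mid w^Tv=0]\ge c$.
\end{proof}

\end{document}
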